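\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\proj}[1]{|#1\rangle\!\langle#1|}
\newcommand{\kett}[1]{|#1\rangle\!\rangle}
\newcommand{\E}{\mathop{\bf E\/}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\Sym}{\operatorname{Sym}}
\newcommand{\Ch}{\operatorname{Ch}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
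\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\HA}{\mathcal{H}_{\mathrm{A}}}
\newcommand{\HB}{\mathcal{H}_{\mathrm{B}}}
\newcommand{\anc}{\mathrm{anc}}
\newcommand{\qchan}{\textbf{\textup{QChan}}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\title{Optimal bounds for quantum channel tomography with coherent faults\\ in non-boundary and unitary regimes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a device that implements an unknown quantum channel with input dimension $d_1$, output dimension $d_2\geq 2$ and Kraus rank at most $r\leq d_1d_2$, except at up to $k$ faulty queries whose locations may be in superposition.
We show that whenever $rd_2>d_1$, tomography to within a small diamond norm error $\eps$ has query complexity $\Theta((rd_1d_2+k\sqrt{d_1})/\eps^2)$.
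Thus one fault costs as much as $\sqrt{d_1}$ unknown parameters.
For $d$-dimensional unitary channels, Heisenberg scaling survives and the query complexity is $\Theta((d^2+k\sqrt d)/\eps)$.
For non-unitary channels with $rd_2=d_1$, our upper and lower bounds differ by a factor $1/\eps$.
\end{abstract}

\section{Introduction}

Quantum channel tomography asks for a classical description of an unknown channel $\cE$ from black-box queries. Its query complexity is now understood for input dimension $d_1$, output dimension $d_2$, Kraus rank at most $r$ and diamond norm error $\eps$. It is $\Theta(rd_1d_2/\eps^2)$ when $rd_2>d_1$~\cite{MB25,CYZ25,CZY26,CGO26,CO26}, and $\Theta(rd_1d_2/\eps)$ on the boundary $rd_2=d_1$~\cite{HKOT23,CGO26,HLY26}. All these results assume that every query is answered by $\cE$.

The lower bound of Chen, Zhang, and Yu~\cite{CZY26} suggests a question about this assumption. Their ``hard'' isometries are $V=\sqrt{1-\eps^2}\,V_0+\eps\Delta$, where $V_0$ and $\Delta$ are isometries with orthogonal images. They expand $\kett{V}^{\otimes n}$ in the vectors
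\begin{equation}\label{eq-dicke}
\ket{\gamma_i}=\binom{n}{i}^{-1/2}\sum_{S\subseteq[n],\,|S|=i}\kett{V_0}^{\otimes[n]\setminus S}\otimes\kett{\Delta}^{\otimes S},
\end{equation}
and prove that each $\proj{\gamma_i}$ is a quantum comb~\cite[Lemma 3.3]{CZY26}. So $\ket{\gamma_i}$ describes a physical device. It implements $V_0$, but it commits $i$ faults at locations in superposition. If we give $\Delta$ a random phase, then $n$ queries to $V$ become a binomial mixture of these devices. In other words, about $n\eps^2$ faults can imitate a channel at distance of order $\eps$.

Are these the most harmful faults, and how many queries does tomography need when the device may commit $k$ of them? We allow any comb that is a superposition of fault paths with at most $k$ faulty queries (Definition~\ref{def-faulty}). This is the notion of a low-weight error used in fault tolerance~\cite{AGP06}, and the comb analogue of an almost-i.i.d.\ state~\cite{Ren07,MSR26}.

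There are two natural guesses for the extra cost. The combs in \eqref{eq-dicke} suggest $k/\eps^2$. On the other hand, the diamond norm notices a change on a single input, and a typical input receives only $n/d_1$ queries, which suggests $kd_1/\eps^2$. The answer is the geometric mean of the two.

\subsection{Main results}

In this subsection $d_2\geq2$, $d_1/d_2\leq r\leq d_1d_2$, $k\geq0$, and $\eps$ is below a small universal constant. The required success probability is $2/3$, and all hidden constants are universal.

\begin{theorem}[Non-boundary regime, Theorems~\ref{thm-lower} and~\ref{thm-upper} restated]\label{thm-main}
Suppose $rd_2>d_1$. With up to $k$ coherent faults, the query complexity of learning a channel with input dimension $d_1$, output dimension $d_2$ and Kraus rank at most $r$ to diamond norm error $\eps$ is
\[\Theta\!\left(\frac{rd_1d_2+k\sqrt{d_1}}{\eps^2}\right).\]
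\end{theorem}

Hence $r\sqrt{d_1}\,d_2$ faults change the query complexity by only a constant factor. For large $k$, the largest tolerable fraction of faulty queries is $\Theta(\eps^2/\sqrt{d_1})$.

For the lower bound, we replace the linear family $\sqrt{1-\eps^2}\,V_0+z\eps\Delta$, $|z|=1$, by a rational family of isometries. The resulting device conceals a perturbation on one input with a factor $\sqrt{d_1}$ fewer faults, a saving reminiscent of Grover search. It answers the queries in order and does not depend on the learner.

For the upper bound, Bernstein's inequality shows that $k$ faults can put only $O(k/\sqrt{d_1})$ defects on any one input. A second difficulty is that faults increase the Kraus rank. We cut the rank back to $r$, measure which inputs were damaged by the cut, and recurse on those inputs.

Unitary channels retain Heisenberg scaling (Theorem~\ref{thm-unitary}). This gives a complete answer for equal input and output dimensions.

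\begin{corollary}[$d$-dimensional channels]
For $d_1=d_2=d$, the query complexity with up to $k$ coherent faults is
\[\Theta\!\left(\frac{rd^2+k\sqrt d}{\eps^{\min\{r,2\}}}\right).\]
\end{corollary}

Table~\ref{tab} lists the bounds in each regime.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|c|c|c|c|}
\hline
& Unitary & Boundary, $r\geq2$ & Non-boundary\\
& $r=1$, $d_1=d_2$ & $rd_2=d_1$ & $rd_2>d_1$\\ \hline
No faults (prior work) & $\Theta(N_0/\eps)$ & $\Theta(N_0/\eps)$ & $\Theta(N_0/\eps^2)$\\ \hline
$k$ faults, upper bound & $O(N_k/\eps)$ & $O(N_k/\eps^2)$ & $O(N_k/\eps^2)$\\ \hline
$k$ faults, lower bound & $\Omega(N_k/\eps)$ & $\Omega(N_k/\eps)$ & $\Omega(N_k/\eps^2)$\\ \hline
\end{tabular}
\caption{Query complexity in diamond norm, where $N_k=rd_1d_2+k\sqrt{d_1}$. The last two rows are proved in this paper; the term $rd_1d_2$ in the lower bounds comes from prior work.}
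\label{tab}
\end{table}

\subsection{Related work}

Mazzola, Sutter, and Renner~\cite{MSR26} show that product measurements have nearly the same empirical statistics on almost-i.i.d.\ and i.i.d.\ states. The standard way to transfer a guarantee to almost-i.i.d.\ states is to multiply its failure probability by the number of fault paths, which is exponential in $k$~\cite{Ren07}. Already for non-unitary isometries, failure probability $\delta$ costs $\Omega(d_1\log(1/\delta)/\eps^2)$ queries~\cite{SH26}. So this route cannot give a fault term below $kd_1/\eps^2$.

Other models of imperfect data include corrupted measurement outcomes~\cite{ABCL25}, prediction of a held-out copy~\cite{FKMO24}, and estimation of a time-averaged state or channel~\cite{Zam26}. We know of no earlier tight bound for channel tomography with faults at superposed locations.

We use several existing ideas. Random purification~\cite{TWZ25} followed by Hayashi's measurement~\cite{Hay98} was applied to states in~\cite{PSTW25} and to Choi states in~\cite{MB25}. Lemma~\ref{lem-spread} is in the spirit of the polynomial-method direct product theorem for search~\cite{KSW07}. Section~\ref{sec-unitary} uses the bootstrap of Haah, Kothari, O'Donnell, and Tang~\cite{HKOT23}. The lower bound uses the Hardy space model of inner functions~\cite{SNF70}, the time-delay matrix of scattering theory~\cite{Smi60}, and the averaging over a hidden input from~\cite{BBBV97}. A Haar-random mask together with a fixed reference block also appears in the lower bound of Chen and Oufkir~\cite{CO26}.

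\subsection{Discussion}

The remaining gap concerns non-unitary channels on the boundary. The optimal fault-free algorithm there is parallel~\cite{HLY26}, and we do not know a fault-tolerant version of it. Our algorithm for Theorem~\ref{thm-main} uses $O(\log(2d_1))$ adaptive rounds, and we do not know whether one round suffices. We make no claim about computational efficiency.

\section{Preliminaries}

\subsection{Notation}
The input and output spaces are $\HA\cong\C^{d_1}$ and $\HB\cong\C^{d_2}$. The set of channels between them with Kraus rank at most $r$ is $\qchan^r_{d_1,d_2}$. For a matrix $X:\C^d\to\cH$, its flattening is $\kett X\in\cH\otimes\C^d$, and we call the second factor the \emph{reference}. For an isometry $V$ we put $\widehat V=\kett V/\sqrt d$. The operator norm is $\|\cdot\|$, the Frobenius norm is $\|\cdot\|_F$, and $X\sqsubseteq Y$ means that $Y-X$ is positive semidefinite.

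For $L:\HA\to\cH_\anc\otimes\HB$, let $\Ch(L)=\tr_\anc(L(\cdot)L^\dag)$. A \emph{dilation} of $\cE$ is an isometry $V$ with $\Ch(V)=\cE$, where the ancilla has any finite dimension. For contractions $L$ and $L'$,
\begin{equation}\label{eq-lip}
\|\Ch(L)-\Ch(L')\|_\diamond\leq2\|L-L'\|.
\end{equation}

\subsection{Faulty combs and testers}
An \emph{$n$-comb} is the Choi operator of a device with internal memory that receives $n$ inputs in order and answers each one before receiving the next~\cite{CDP09}. A \emph{tester} is any sequential quantum algorithm that queries such a device and returns a classical output.

For an isometry $V:\C^d\to\cH$, define the subspace of $(\cH\otimes\C^d)^{\otimes n}$
\[\cF_k(V)=\spn\left\{\kett V^{\otimes[n]\setminus S}\otimes\ket{\varphi}_S\ \middle|\ S\subseteq[n],\ |S|\leq k,\ \ket\varphi\text{ arbitrary}\right\}.\]
We call the spanning vectors \emph{fault paths}. A site found orthogonal to $\widehat V$ is a \emph{defect}. A state is supported in $\cF_k(V)$ exactly when measuring all sites finds at most $k$ defects with certainty.

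\begin{definition}[Coherent faults]\label{def-faulty}
An $n$-comb is \emph{$k$-faulty for $\cE$} if it is obtained by tracing out the $n$ ancillas from a positive semidefinite operator supported in $\cF_k(V)$, for some dilation $V$ of $\cE$.
A state on $(\HB\otimes\HA)^{\otimes n}$ is a \emph{$k$-faulty Choi state of $\cE$} if it has such an extension and its marginal on $\HA^{\otimes n}$ is maximally mixed.
\end{definition}

The definition includes arbitrary correlated behavior at $k$ fixed or random locations, and the combs $\proj{\gamma_i}$ with $i\leq k$. Inspecting an input counts as a fault, so the device cannot read all inputs for free.

\begin{problem}\label{prob}
Given $d_1,d_2,r,k,\eps$ and access to a $k$-faulty $n$-comb for an unknown $\cE\in\qchan^r_{d_1,d_2}$, output $\widehat\cE$ with $\|\widehat\cE-\cE\|_\diamond\leq\eps$. The tester must succeed with probability at least $2/3$ for every such channel and comb.
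\end{problem}

\begin{lemma}\label{lem-closure}
Suppose a tester has made some queries to a $k$-faulty comb for $\cE$ and keeps only a classical record. Condition on this record. The tester now picks a subspace of $\HA$, prepares fresh maximally entangled pairs on it, and queries one half of each pair. The result is a $k$-faulty Choi state of the restriction of $\cE$ to that subspace.

If $\cE$ is a unitary $U$, the same holds with $(UW^\dag)^p$ in place of $\cE$, when each half passes $p$ times through a known unitary $W^\dag$ followed by a query.
\end{lemma}
\begin{proof}
The record is produced before the pairs are prepared. The later operations preserve the trace and do not touch the references. So the references stay maximally mixed.

Next, purify the tester, feed a fixed input to any remaining queries, and contract with the extension from Definition~\ref{def-faulty}. A fault path touches at most $k$ pairs. Each other pair, with its ancillas, ends in the ideal dilated Choi vector and factors out from the rest. The support condition follows by linearity.
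\end{proof}

\section{Hardness of discriminating faulty isometries}\label{sec-hard}

\subsection{Hard instance}\label{sec-instance}
Let $\cS$ be a subspace of a space $\cH$, and let $1\leq s\leq d_1$. Let $W:\HA\to\cH$ be an isometry whose columns $w_j=W\ket j$ lie in $\cS$ for $j\leq s$ and in $\cS^\perp$ for $j>s$. Fix $\alpha\in(0,1/10]$. For $j\in[s]$ and $\sigma=\pm1$, the isometry $V_{j,\sigma}$ is obtained from $W$ by changing column $j$ in one of two ways.
\begin{itemize}
\item \emph{Rotation type.} Here $\dim\cS=s+1$, and $w_0\in\cS$ is a unit vector orthogonal to $w_1,\ldots,w_s$. The new column is $\cos\alpha\,w_j+\sigma\sin\alpha\,w_0$. Put $\gamma=1-\cos\alpha$.
\item \emph{Phase type.} Here $\dim\cS=s$. The new column is $e^{i\sigma\alpha}w_j$. Put $\gamma=|1-e^{i\alpha}|$.
\end{itemize}
The hard set consists of the isometries $gV_{j,\sigma}$, where $g\in\mathbb U(\cS)$ acts as the identity on $\cS^\perp$.

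We now define the family that the device will imitate. Fix $j,\sigma$, and write $V=V_{j,\sigma}$, $x=V\ket j$, $w=w_j$ and $c=\langle x|w\rangle$. Then $|1-c|=\gamma\leq\alpha$ and $\|x-w\|\leq\alpha$. Set
\[a=1-\frac{\gamma}{\sqrt s},\qquad\tau=\frac{1-a^2}{1-ac},\qquad\beta=1-\tau=\frac{a(a-c)}{1-ac}.\]
Since $|c|\leq1$, we have $|\beta|\leq a<1$. Define
\begin{equation}\label{eq-F}
f(z)=\frac{a+z}{1+az},\qquad\phi(z)=\frac{(1-z)\,ax+z\tau w}{1-\beta z},\qquad F(z)=f(z)\,V(I-\proj j)+\phi(z)\langle j|.
\end{equation}
These functions have no poles in the closed unit disc. Also $F(0)=aV$ and $F(1)=W$.

\subsection{Hardness of the discrimination problem}

The next theorem says that the sign $\sigma$ stays hidden, even from someone who is later told $j$ and a suitable approximation of $g$.

\begin{theorem}\label{thm-hard}
There is a universal constant $C$ with the following property. If $k\geq Cs$ and $n\leq k\sqrt s/(C\gamma)$, then there are $k$-faulty $n$-combs $X_{g,j,\sigma}$ for the isometries $gV_{j,\sigma}$ such that the following holds.

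Draw $g,j,\sigma$ independently and uniformly, and let $O$ be the output of any tester on $X_{g,j,\sigma}$. These variables can be coupled with a pair $(G,O')$, where $G\in\mathbb U(\cS)$, so that
\begin{enumerate}
\item $(G,O')$ is independent of $(j,\sigma)$;
\item with probability at least $0.9$, both $O=O'$ and $\|G-g\|\leq\alpha/4$.
\end{enumerate}
\end{theorem}
\begin{proof}
By Lemma~\ref{lem-F}, $F(z)$ is an isometry on the unit circle. Let $\chi$ and $\mu$ be as in Lemma~\ref{lem-weight}. Let $X_{g,j,\sigma}$ be the comb that Lemma~\ref{lem-device} builds from $gF$ and $\chi$. For $O'$, draw $z\sim\mu$ and run the tester on $n$ fault-free queries to $gF(z)$.

The isometry $F(z)/f(z)$ differs from $W$ only in column $j$. Hence it equals $hW$ for some $h=h(j,\sigma,z)\in\mathbb U(\cS)$ with
\[\|h-I\|=\|\phi(z)/f(z)-w\|.\]
For the phase type, $h$ multiplies $w_j$ by a phase. For the rotation type, $h$ is an element of $\mathrm{SU}(2)$ acting on $\spn\{w_j,w_0\}$, where $h-I$ is a multiple of a unitary.

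Put $G=gh$. Conditioned on $(j,\sigma,z)$, it is Haar distributed, so it is independent of $(j,\sigma,z)$. The oracle $gF(z)$ equals $GW$ up to a global phase. This proves the first item. By Lemma~\ref{lem-weight} and Markov's inequality, $\Pr[\|G-g\|>\alpha/4]\leq0.01$.

Let $\omega_t$ be the state on the input of query $t$ in this fault-free run. It depends only on $G$. So for every $z$ and $\sigma$, the average of $\sum_t\langle j|\omega_t|j\rangle$ over $g$ is a number $n_j$ that depends only on $j$, and $\sum_{j\leq s}n_j\leq n$. By Lemmas~\ref{lem-F}, \ref{lem-weight} and~\ref{lem-device}, we can couple $O$ and $O'$ so that
\[\Pr[O\neq O']\leq\frac1k\left(O(s)+n\cdot\frac{24\gamma}{\sqrt s}+\frac ns\cdot128\gamma\sqrt s\right).\]
This is at most $0.09$ when $C$ is large enough.
\end{proof}

\subsection{Technical lemmas}

Below, $dz$ is the uniform probability measure on the unit circle.

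\begin{lemma}\label{lem-device}
Let $V$ be an isometry and $k\geq1$. Let $F(z)=\sum_{i\geq0}F_iz^i$ and $\chi(z)=\sum_{i\geq0}\chi_iz^i$ be a matrix-valued and a scalar rational function, with no poles in the closed unit disc. Suppose that $F_0$ is a multiple of $V$, that $F(z)$ is an isometry for $|z|=1$, and that $\mu=|\chi|^2dz$ is a probability measure.

Then there is a $k$-faulty $n$-comb $X$ for $V$ with the following property. For every tester, its output on $X$ and its output on $n$ queries to $F(z)$, for a single $z\sim\mu$, have total variation distance at most
\begin{equation}\label{eq-level}
\frac1k\left(\sum_ii|\chi_i|^2+\E_{z\sim\mu}\sum_{t=1}^n\tr\!\big(\omega_t(z)\,zF(z)^\dag F'(z)\big)\right).
\end{equation}
Here $\omega_t(z)$ is the state on the input of query $t$ when the oracle is $F(z)$.
\end{lemma}
\begin{proof}
Take as memory the Hardy space with orthonormal basis $1,z,z^2,\ldots$, and call the exponent the \emph{level}. The initial memory state is $\chi$. Multiplication by $F(z)$ is an isometry $M$ from memory and input to memory and output. Its term $F_i$ raises the level by $i$.

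First let the device apply $M$ at every query. Purify the tester, and let $\psi(z)$ be its final state with oracle $F(z)$. The final joint state is the function $\chi(z)\psi(z)$. Tracing out the memory gives $\E_\mu\proj{\psi(z)}$. The mean final level is
\[\int\big\langle\chi\psi,\,z(\chi\psi)'\big\rangle\,dz=\sum_ii|\chi_i|^2+\E_\mu\langle\psi,z\psi'\rangle.\]
By the product rule, this equals the expression in parentheses in \eqref{eq-level}.

Now modify the device. Before each query, it measures whether the level is below $k$. If so, it applies $M$. Otherwise, it applies $V$ to this query and all later ones. Let $X$ be the resulting comb. Its Kraus operators are linear combinations of
\[F_{i_1}\otimes\cdots\otimes F_{i_t}\otimes V^{\otimes(n-t)}\qquad\text{with }i_1+\cdots+i_{t-1}\leq k-1.\]
At most $k$ of the indices are nonzero, and $F_0$ is a multiple of $V$. So $X$ is $k$-faulty for $V$.

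Let $\Pi$ project onto levels below $k$. Since $M$ never lowers the level, $\Pi M=\Pi M\Pi$. Thus the branch of the modified device that ends at a level below $k$ is exactly $\Pi(\chi\psi)$. After tracing out the memory, both final states dominate the same positive operator of trace $\|\Pi(\chi\psi)\|^2$. Their trace distance is therefore at most $1-\|\Pi(\chi\psi)\|^2$. Markov's inequality for the level gives \eqref{eq-level}.
\end{proof}

\begin{lemma}\label{lem-F}
For $|z|=1$, the matrix $F(z)$ in \eqref{eq-F} is an isometry, and
\[zF^\dag F'=\ell_0(z)(I-\proj j)+\ell_1(z)\proj j,\qquad\ell_0=\frac{1-a^2}{|1+az|^2},\quad\ell_1=\frac{1-a^2}{|1-\beta z|^2}.\]
\end{lemma}
\begin{proof}
We have $|f|=1$ and $z\bar ff'=\ell_0$. Both $\phi$ and $\phi'$ lie in $\spn\{x,w\}$, which is orthogonal to the other columns of $V$. So it remains to treat column $j$.

Put $\zeta=\bar z-1$. Then $|\zeta|^2+2\operatorname{Re}\zeta=0$ and $\phi=(\zeta ax+\tau w)/(\zeta+\tau)$. Since $\tau(1-ac)=1-a^2$,
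\[|\zeta+\tau|^2-\|\zeta ax+\tau w\|^2=(1-a^2)|\zeta|^2+2\operatorname{Re}\big(\bar\zeta\tau(1-ac)\big)=0.\]
So $\|\phi\|=1$. Next, $\phi'=\tau(w-ax)/(1-\beta z)^2$, and
\[\tau\big\langle(1-z)ax+z\tau w,\ w-ax\big\rangle=\tau\big((1-\bar z)a(c-a)+\bar z(1-a^2)\big)=(1-a^2)(\bar z-\beta).\]
The last step uses $\tau a(c-a)=-\beta(1-a^2)$. Multiplying by $z$ and restoring the denominators gives $z\langle\phi,\phi'\rangle=\ell_1$.
\end{proof}

\begin{lemma}\label{lem-weight}
There is a rational function $\chi$ with no poles in the closed unit disc such that $\mu=|\chi|^2dz$ is a probability measure, $\sum_ii|\chi_i|^2=O(s)$, and
\[\E_\mu\ell_0\leq\frac{24\gamma}{\sqrt s},\qquad\E_\mu\ell_1\leq128\gamma\sqrt s,\qquad\E_\mu\|\phi/f-w\|^2\leq\frac{\alpha^2}{1600}.\]
\end{lemma}
\begin{proof}
Write $q=1-a=\gamma/\sqrt s$. We have $q\leq1-a^2\leq2q$ and $|1-ac|\leq q+\gamma\leq2\gamma$. Hence $1/(2\sqrt s)\leq|\tau|\leq2$.

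Let $\eta=10^{-6}$ and $\rho=1-\eta|\tau|^2$. Let $\nu=(1-\rho^2)|1-\rho z|^{-2}dz$ be the Poisson measure at $\rho$. Define
\[p(z)=(1+az)(1-\beta z),\qquad Z=\int|p|^2d\nu,\qquad\chi(z)=\sqrt{\frac{1-\rho^2}{Z}}\,\frac{p(z)}{1-\rho z}.\]
Then $\mu=|p|^2\nu/Z$ is a probability measure. For $i\geq2$ we have $\chi_{i+1}=\rho\chi_i$. Therefore
\[\sum_ii|\chi_i|^2\leq2+\frac1{1-\rho}\leq2+\frac{4s}{\eta}.\]

Using $1-\beta z=\tau+\beta(1-z)$ and the reproducing property of $\nu$, we get
\begin{gather*}
Z\geq|p(\rho)|^2\geq\big(|\tau|-(1-\rho)\big)^2\geq|\tau|^2/4,\\
\int|1-z|^2d\nu=2\eta|\tau|^2,\qquad\int|1-\beta z|^2d\nu\leq3|\tau|^2.
\end{gather*}
The factors of $p$ cancel the denominators of $\ell_0$ and $\ell_1$. So
\[\E_\mu\ell_0\leq\frac{2q\cdot3|\tau|^2}{Z}\leq24q,\qquad\E_\mu\ell_1\leq\frac{2q\cdot4}{Z}\leq128qs.\]
In the same way, $|1-z|^2/|1-\beta z|^2$ and $|1-z|^2/|1+az|^2$ each have mean at most $32\eta$. Finally,
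\[\phi-w=\frac{1-z}{1-\beta z}(ax-w),\qquad f-1=-\frac{1-z}{1+az}\,q,\]
where $\|ax-w\|\leq2\alpha$ and $q\leq\alpha$. Since $\|\phi/f-w\|\leq\|\phi-w\|+|f-1|$, its mean square is at most $320\eta\alpha^2$.
\end{proof}

\section{Instantiation}

We now place the hard instance in $\cH=\C^r\otimes\HB$ so that the two signs remain distinguishable after the ancilla is discarded. We use the known fault-free lower bound~\cite[Corollary 1.3]{CO26}, which incorporates~\cite{CZY26,CGO26}. It states that, for $d_2\geq2$, $d_1/d_2\leq r\leq d_1d_2$ and small $\eps$, tomography needs $\Omega(rd_1d_2/\eps^2)$ queries if $rd_2>d_1$, and $\Omega(rd_1d_2/\eps)$ queries if $rd_2=d_1$.

\begin{theorem}\label{thm-lower}
Let $d_2\geq2$ and $d_1/d_2\leq r\leq d_1d_2$, and let $\eps$ be below a small universal constant. Problem~\ref{prob} requires $\Omega((rd_1d_2+k\sqrt{d_1})/\eps^2)$ queries if $rd_2>d_1$, and $\Omega((rd_1d_2+k\sqrt{d_1})/\eps)$ queries if $rd_2=d_1$.
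\end{theorem}
\begin{proof}
A fault-free device is $k$-faulty, so the fault-free bound applies. Let $C$ be the constant of Theorem~\ref{thm-hard}. If $k<Cd_1$, then $k\sqrt{d_1}\leq Crd_1d_2$ and we are done. Assume $k\geq Cd_1$ and $\eps\leq1/100$, and put $\alpha=4\eps$.

Let $b=\lfloor d_2/2\rfloor\geq d_2/3$ and $\mathcal B=\spn\{\ket1,\ldots,\ket b\}\subseteq\HB$. Let $J$ be a unitary on $\HB$ that maps $\mathcal B$ into $\mathcal B^\perp$. There are three cases.
\begin{enumerate}
\item If $rd_2=d_1$, use the phase type with $\cS=\C^r\otimes\mathcal B$ and $s=rb$.
\item If $rd_2>d_1\geq3$, use the rotation type with $s=\min\{\lfloor(d_1-1)/2\rfloor,\,rb-1\}$ and any $\cS\subseteq\C^r\otimes\mathcal B$ of dimension $s+1$. Here $rb\geq2$, so $s\geq1$.
\item If $rd_2>d_1$ and $d_1\leq2$, use the rotation type with $s=1$ and $\cS=\ket1_\anc\otimes\spn\{\ket1,\ket2\}$.
\end{enumerate}
In every case $s\geq d_1/6$ and $\dim\cS^\perp\geq d_1-s$, so $W$ exists. In the first two cases we also have $d_1-s\geq\dim\cS$. We can then choose the columns $w_{s+1},\ldots,w_{d_1}$ so that their span contains $(I\otimes J)\cS$.

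For $G\in\mathbb U(\cS)$ and $j\in[s]$, write $\cE_\pm=\Ch(GV_{j,\pm1})$. We claim that
\begin{equation}\label{eq-sep}
\|\cE_+-\cE_-\|_\diamond\geq2\sin\alpha\geq7\eps.
\end{equation}
In the third case, the outputs on input $\ket j$ are pure states at angle $2\alpha$, which gives the claim.
In the first two cases, the $j$-th columns of $GV_{j,\pm1}$ differ by $2\sin\alpha\,\ket y$ for a unit vector $\ket y\in\cS$. Choose a unit vector $\ket u\in\spn\{\ket{s+1},\ldots,\ket{d_1}\}$ with $W\ket u=(I\otimes J)\ket y$. Both isometries $GV_{j,\pm1}$ agree with $W$ on $\ket u$. Hence
\[(\cE_+-\cE_-)(\ket j\!\langle u|)=2\sin\alpha\,\tr_\anc(\proj y)\,J^\dag.\]
The input has trace norm $1$ and the output has trace norm $2\sin\alpha$. This proves \eqref{eq-sep}.

Suppose $n\leq k\sqrt s/(C\gamma)$. Give the tomography algorithm the comb $X_{g,j,\sigma}$ of Theorem~\ref{thm-hard}, with the ancillas discarded. This comb is $k$-faulty for $\Ch(gV_{j,\sigma})\in\qchan^r_{d_1,d_2}$.

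If the algorithm succeeds and the event in item 2 of Theorem~\ref{thm-hard} holds, then \eqref{eq-lip} shows that $O'$ is within $3\eps$ of $\Ch(GV_{j,\sigma})$. By \eqref{eq-sep}, this is true for at most one sign, given $(G,O',j)$. The sign is uniform and independent of these variables. So the success probability is at most $1/2+0.1<2/3$.

Therefore $n=\Omega(k\sqrt{d_1}/\gamma)$. Finally, $\gamma\leq8\eps^2$ for the rotation type and $\gamma\leq4\eps$ for the phase type.
\end{proof}

\section{Tomography with coherent faults}

\subsection{General channels}

\begin{theorem}\label{thm-upper}
Let $rd_2\geq d_1$ and $\eps,\delta\in(0,1/2]$. Problem~\ref{prob} can be solved with failure probability at most $\delta$, and with an output in $\qchan^r_{d_1,d_2}$, using
\[O\!\left(\frac{rd_1d_2+k\sqrt{d_1}+d_1\ln(1/\delta)}{\eps^2}\right)\]
queries. The algorithm only measures faulty Choi states on adaptively chosen input subspaces, in $O(\log(2d_1))$ rounds.
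\end{theorem}

Each round learns the channel except for its restriction to a small input subspace.

\begin{proposition}\label{prop-round}
There is a universal constant $C$ such that the following holds. Let $\eps,\delta\in(0,1/2]$ and
\[m\geq C\big(rdd_2+k\sqrt d+d\ln(1/\delta)\big)/\eps^2.\]
There is a measurement on $2m$ sites that outputs a linear map $\mathcal G$ and a projector $P$ on $\C^d$ of rank at most $d/16$. On any $k$-faulty Choi state of any $\cE\in\qchan^r_{d,d_2}$, with probability at least $1-\delta$,
\[\|\cE-\cE\circ\cP-\mathcal G\|_\diamond\leq10\eps,\qquad\text{where }\cP=P(\cdot)P.\]
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm-upper}]
Start with $P_0=I$. In round $j\geq0$, apply Proposition~\ref{prop-round} to the restriction of $\cE$ to $\ran P_j$, with
\[\eps_j=2^{-j/2}\eps/70,\qquad\delta_j=2^{-j-1}\delta.\]
Lemma~\ref{lem-closure} supplies the required state. The round returns $\mathcal G_j$ and $P_{j+1}\sqsubseteq P_j$. The rank of $P_j$ is at most $16^{-j}d_1$, so $P_j=0$ after $O(\log(2d_1))$ rounds.

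With probability at least $1-\delta$, every round satisfies
\[\|\cE\circ\cP_j-\cE\circ\cP_{j+1}-\mathcal G_j\circ\cP_j\|_\diamond\leq10\eps_j.\]
The sum telescopes, and $\sum_j10\eps_j\leq\eps/2$. Thus $\sum_j\mathcal G_j\circ\cP_j$ is within $\eps/2$ of $\cE$. Output a nearest element of $\qchan^r_{d_1,d_2}$. The number of queries is at most a constant times
\[\sum_{j\geq0}\frac{2^j}{\eps^2}\left(\frac{rd_1d_2}{16^j}+\frac{k\sqrt{d_1}}{4^j}+\frac{d_1(\ln(1/\delta)+j+1)}{16^j}\right),\]
which gives the stated bound.
\end{proof}

The proof of the proposition needs two definitions. Let $V:\C^d\to\cH$ be an isometry and $v\in\C^d$ a unit vector. Let $Q_v$ project onto the orthogonal complement of $\widehat V$ inside $\spn\{\widehat V\}+\cH\otimes v$. For a state $\Omega$ on $n$ sites, put
\[\Phi_v(\Omega)=\tr\!\big(\Omega\,(I+Q_v)^{\otimes n}\big).\]
This is the mean of $2^N$, where $N$ counts the defects found in $Q_v$. The isometry $V$ will be clear from the context.

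The \emph{heterodyne measurement} on $\Sym^m(\C^D)$ has outcome $y\in\C^D$ and POVM density
\[\frac{e^{-\|y\|^2}}{\pi^Dm!}\,\proj y^{\otimes m}.\]
It is Hayashi's measurement~\cite{Hay98} with an independent random radius.

\begin{proof}[Proof of Proposition~\ref{prop-round}]
We may assume $r\leq dd_2$. Let $\Sigma$ be the given state, and put $\cK=\HB\otimes\C^d$ and $R=2dd_2$.

\medskip\noindent\emph{Step 1: purification.}
Measure the Young diagram $\lambda$ in the Schur--Weyl decomposition of $\cK^{\otimes2m}$. Discard the symmetric group register, and adjoin the maximally mixed state on $\cQ_\lambda(\C^R)$. By Fact~\ref{fact-howe}, this produces a state on $\Sym^{2m}(\C^R\otimes\cK)$. We claim that it is a mixture of states $\Omega$, each of which has a dilation $V:\C^d\to\C^R\otimes\HB$ of $\cE$ with
\begin{equation}\label{eq-good}
\Omega\text{ supported in }\cF_{2k}(V),\qquad\Phi_v(\Omega)\leq e^{18k/\sqrt d}\quad\text{for all }v.
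\end{equation}

Take an extension of $\Sigma$ supported in $\cF_k(V_1)$ and average it over permutations. Call the result $\widetilde\Sigma$. Its purification $\kett{\widetilde\Sigma^{1/2}}$ is a symmetric vector. It has at most $k$ defects relative to $\widehat V_1$ on the original sites, and at most $k$ relative to the complex conjugate $\widehat V_1^*$ on the purifying sites. So it lies in $\cF_{2k}(V_2)$ for the dilation $V_2=\widehat V_1^*\otimes V_1$. Its references are maximally mixed, so Lemma~\ref{lem-spread} bounds each $\Phi_v$ by $e^{18k/\sqrt d}$.

Apply Lemma~\ref{lem-compress} to this purification, with $\cH_0=0$ and $\cK_0=\HB$. The output is a mixture of states satisfying \eqref{eq-good}. It is also the unique $\mathbb U_R$-invariant state in which $(I\otimes X)^{\otimes2m}$ has expectation $\tr(\Sigma X^{\otimes2m})$ for every $X$. The state we prepared has these same properties, which proves the claim. From now on, fix $\Omega$ and $V$ as in \eqref{eq-good}.

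\medskip\noindent\emph{Step 2: cutting the ancilla to dimension $r$.}
Apply the heterodyne measurement to the first $m$ sites. Write the outcome as $y=y_0\widehat V+y_\perp$ with $y_\perp\perp\widehat V$. In this step, view vectors in $\C^R\otimes\cK$ as $R\times dd_2$ matrices. Then $\widehat V$ has rank at most $r$. Let $T$ project onto the top $r$ left singular vectors of $y$.

Let $\zeta$ be the maximum of $|\langle\xi,y_\perp\rangle|$ over matrices $\xi$ with rank at most $2r$ and $\|\xi\|_F\leq1$. Each such matrix factors as $\xi=AB$ with inner dimension $2r$, $\|A\|_F\leq1$ and $\|B\|\leq1$. Fact~\ref{fact-net} and Lemma~\ref{lem-het}(b) give
\[\Pr[\zeta^2>4t]\leq9^{12rdd_2}\,2^{2k+1}e^{-t/2}.\]
Together with Lemma~\ref{lem-het}(a), this shows that with probability at least $1-\delta/2$,
\[\zeta^2=O\big(rdd_2+k+\ln(1/\delta)\big),\qquad|y_0|^2\geq m/4.\]

Put $\Xi=Ty-y_0\widehat V$, which has rank at most $2r$. Since $Ty$ is a best rank-$r$ approximation of $y$, we have $\|y_\perp-\Xi\|_F\leq\|y_\perp\|_F$. Expanding the square gives $\|\Xi\|_F\leq2\zeta$. Also $(I-T)\Xi=-y_0(I-T)\widehat V$. Thus the discarded part $N=(I-T)V$ of the dilation satisfies
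\begin{equation}\label{eq-N}
\|N\|_F^2\leq16d\zeta^2/m\leq\eps^2d/16.
\end{equation}

\medskip\noindent\emph{Step 3: estimating both parts.}
Let $\Omega_y$ be the conditional state of the other $m$ sites. It is supported on the symmetric subspace and in $\cF_{2k}(V)$. For each fixed $v$, \eqref{eq-good} gives
\begin{equation}\label{eq-avg}
\E_y\Phi_v(\Omega_y)\leq e^{18k/\sqrt d}.
\end{equation}
Apply the channel of Lemma~\ref{lem-compress} with $\cH_0=\ran T\otimes\HB$, $\cK_0=\C$ and $E=\ran(I-T)\otimes\HB$. We obtain a mixture of states associated with isometries
\[V'=TV\oplus JN:\ \C^d\to(\ran T\otimes\HB)\oplus\C^{2d},\]
where $J$ is isometric on the image of $N$. Each of these states is supported in $\cF_{2k}(V')$ and has the same values $\Phi_v$ as $\Omega_y$. The output dimension is now $rd_2+2d\leq3rd_2$.

Apply the heterodyne measurement, and write the outcome as $\kett{Y'}=y_0'\widehat{V'}+\kett{Y'_\perp}$ with orthogonal summands. Use Fact~\ref{fact-net} for the operator norm of $Y'_\perp$, with a net in $\C^d$ that does not depend on $y$. Lemma~\ref{lem-het}(c) and \eqref{eq-avg} give
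\[\Pr[\|Y'_\perp\|^2>4t]\leq2\cdot9^{8rd_2}\,e^{18k/\sqrt d-t/2}.\]
Hence, with probability at least $1-\delta/2$, we have $|y'_0|^2\geq m/4$ and
\[\|Y'_\perp\|^2=O\big(rd_2+k/\sqrt d+\ln(1/\delta)\big).\]
On this event, $\sqrt d\,Y'/|y'_0|$ is within $2\sqrt{d/m}\,\|Y'_\perp\|\leq\eps/2$ of $e^{i\theta}V'$ for some $\theta$. Its singular values are then within $\eps/2$ of $1$. So the isometry $W=W_0\oplus W_1$ in the polar decomposition of $Y'$ is within $\eps$ of $e^{i\theta}V'$. In particular,
\begin{equation}\label{eq-W}
\|W_0-e^{i\theta}TV\|\leq\eps,\qquad\big|\,\|W_1u\|-\|Nu\|\,\big|\leq\eps\quad\text{for all unit vectors }u.
\end{equation}

\medskip\noindent\emph{Step 4: the output.}
Let $P$ project onto the right singular vectors of $W_1$ with singular value greater than $2\eps$. Put $\mathcal G=\Ch(W_0)-\Ch(W_0P)$.

By \eqref{eq-W}, we have $\|N(I-P)\|\leq3\eps$, and $\|Nu\|\geq\eps$ for every unit vector $u\in\ran P$. By \eqref{eq-N}, the rank of $P$ is at most $d/16$. If the rank is larger, an earlier step has failed, and we output $P=0$ instead.

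Since $T$ is a projector on the ancilla,
\[\cE-\cE\circ\cP=\big[\Ch(TV)-\Ch(TVP)\big]+\big[\Ch(N)-\Ch(NP)\big].\]
By \eqref{eq-lip}, the first bracket is within $4\eps$ of $\mathcal G$, and the second has diamond norm at most $6\eps$.
\end{proof}

\subsection{Unitary channels}\label{sec-unitary}

\begin{theorem}\label{thm-unitary}
For $r=1$, $d_1=d_2=d$ and $\eps\in(0,1/2]$, Problem~\ref{prob} can be solved with $O((d^2+k\sqrt d)/\eps)$ queries.
\end{theorem}
\begin{proof}
We run the bootstrap of~\cite{HKOT23} on top of Theorem~\ref{thm-upper}. Put $\dist(U,W)=\min_\theta\|U-e^{i\theta}W\|$. The diamond distance between two unitary channels lies between $\dist$ and $2\dist$~\cite{HKOT23}.

Let $U$ be the unknown unitary and $J=\lceil\log_2(1/\eps)\rceil$. We construct $W_0,\ldots,W_J$ with $\dist(U,W_j)\leq2^{-j}/20$, and output $W_J$. Theorem~\ref{thm-upper} gives $W_0$ with failure probability at most $1/6$.

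Suppose $W_j$ is given, and put $p=2^j$. Up to a phase, $UW_j^\dag=e^{iH/p}$ with $H$ Hermitian and $\|H\|\leq0.08$. By Lemma~\ref{lem-closure}, we can apply Theorem~\ref{thm-upper} to $(UW_j^\dag)^p$, at a cost of $p$ queries per site. This gives a unitary $G$ with $\dist(G,e^{iH})\leq1/240$, with failure probability at most $2^{j-J}/6$.

Choose a Hermitian $H'$ with $\|H'\|\leq0.08$ and $\dist(G,e^{iH'})\leq1/240$. Set $W_{j+1}=e^{iH'/p}W_j$. For some $\theta\in[-\pi,\pi]$,
\[\|e^{iH}-e^{i(H'+\theta I)}\|\leq1/120.\]
This forces $|e^{i\theta}-1|\leq0.17$, so $|\theta|\leq0.27$. By Fact~\ref{fact-exp}, $\|H-H'-\theta I\|\leq1/40$. Hence $\dist(U,W_{j+1})\leq1/(40p)$, as required.

The total failure probability is at most $1/3$. The number of queries is
\[O\Big(\sum_{j<J}2^j\big(d^2+k\sqrt d+d(J-j)\big)\Big)=O\big((d^2+k\sqrt d)/\eps\big).\qedhere\]
\end{proof}

\subsection{Technical lemmas}

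The first lemma is the source of the square root in the upper bound.

\begin{lemma}\label{lem-spread}
Let $V:\C^d\to\cH$ be an isometry. Let $\Omega$ be a state supported in $\cF_k(V)$ whose $n$ references are jointly maximally mixed. Then $\Phi_v(\Omega)\leq e^{9k/\sqrt d}$ for every unit vector $v$.
\end{lemma}
\begin{proof}
For $d=1$, we have $\Phi_v(\Omega)\leq2^k$. Assume $d\geq2$. Put $P_v=I\otimes\proj v$ and $\theta_0=\arcsin(1/\sqrt d)$. Consider the operator
\[L_\theta=\sqrt d\,\sin\theta\,P_v+\sqrt{\tfrac d{d-1}}\,\cos\theta\,(I-P_v),\]
which acts only on the reference. Note that $L_{\theta_0}=I$. Let $\Psi$ purify $\Omega$. Since the references are maximally mixed, $\|L_\theta^{\otimes n}\Psi\|=1$ for every real $\theta$.

We have $L_\theta\widehat V=\cos\theta\,e_0+\sin\theta\,e_1$, where $e_0$ and $e_1$ are the normalizations of $(I-P_v)\widehat V$ and $P_v\widehat V$. Let $R_\theta$ rotate the plane of $e_0,e_1$ by $-\theta$ and fix its orthogonal complement. Then $G_\theta=R_\theta L_\theta$ sends $\widehat V$ to the constant vector $e_0$. Its entries are trigonometric polynomials of degree at most $2$.

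Expanding $\Psi$ in fault paths, we see that $\Psi(\theta)=G_\theta^{\otimes n}\Psi$ is a trigonometric polynomial of degree at most $2k$. It has norm $1$ for every real $\theta$.

Let $\Pi_j$ project onto the event that at least $j$ sites are found in $P_v$. Since $P_vG_0=0$, the function $\Pi_j\Psi(\theta)$ vanishes to order $j$ at $\theta=0$. Apply Fact~\ref{fact-bern} to its inner product with an arbitrary unit vector. This gives
\[\|\Pi_j\Psi(\theta_0)\|\leq(2k\theta_0)^j/j!.\]

The unitary $G_{\theta_0}=R_{\theta_0}$ preserves the space $\spn\{\widehat V\}+\ran P_v=\spn\{e_0\}\oplus\ran P_v$, and sends $\widehat V$ to $e_0$. So it conjugates $Q_v$ to $P_v$. Thus $\|\Pi_j\Psi(\theta_0)\|^2$ is the probability of finding at least $j$ sites of $\Omega$ in $Q_v$. Using $\theta_0\leq\pi/(2\sqrt d)$,
\[\Phi_v(\Omega)\leq\sum_{j\geq0}2^j\left(\frac{(2k\theta_0)^j}{j!}\right)^2\leq e^{4\sqrt2\,k\theta_0}\leq e^{9k/\sqrt d}.\qedhere\]
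\end{proof}

\begin{lemma}\label{lem-compress}
Let $\cH=\cH_0\oplus(E\otimes\cK_0)$. Put $\cK=\cK_0\otimes\C^d$, $L=2\dim\cK$ and $\cH'=\cH_0\oplus(\C^L\otimes\cK_0)$. There is a channel from states on $\Sym^n(\cH\otimes\C^d)$ to states on $\Sym^n(\cH'\otimes\C^d)$ with the following properties.
\begin{enumerate}
\item Its output on $\Omega$ is the unique $\mathbb U_L$-invariant state that agrees with $\Omega$ on all expectations of $(X_0\oplus(I\otimes X))^{\otimes n}$. Here $X_0$ acts on $\cH_0\otimes\C^d$ and $X$ acts on $\cK$.
\item For every isometry $V:\C^d\to\cH$, the output is a mixture of states $\Omega'$. Each has an associated isometry $V'=(I\oplus(J\otimes I))V$, where $J$ maps the support of $V$ in $E$ isometrically into $\C^L$. The distribution of the number of defects and all values $\Phi_v$ are the same for $(\Omega',V')$ as for $(\Omega,V)$.
\end{enumerate}
\end{lemma}
\begin{proof}
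Call the operators in item 1 \emph{blind to $E$}. By Fact~\ref{fact-howe},
\[\Sym^n(\cH\otimes\C^d)\cong\bigoplus_{j=0}^n\bigoplus_{\lambda\vdash j}\Sym^{n-j}(\cH_0\otimes\C^d)\otimes\cQ_\lambda(\cK)\otimes\cQ_\lambda(E).\]
Blind operators act only on the first two factors of each summand.

For $\ell\geq\dim\cK$, define a channel $\mathcal C_\ell$ as follows. It measures $\lambda$, discards $\cQ_\lambda(E)$, and prepares the maximally mixed state on $\cQ_\lambda(\C^\ell)$. The latter space is nonzero whenever $\cQ_\lambda(\cK)$ is. This channel preserves the expectations of blind operators.

The products of the first two factors are pairwise inequivalent irreducible representations of $\mathrm{GL}(\cH_0\otimes\C^d)\times\mathrm{GL}(\cK)$. So the blind expectations determine the reduced operator on each of them. By Schur's lemma, they determine the $\mathbb U_\ell$-twirl of a state. Thus $\mathcal C_L$ satisfies item 1.

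For item 2, let $E_0\subseteq E$ be the support of the component of $\widehat V$ in $E\otimes\cK$. Then $\dim E_0\leq\dim\cK$. Regard $E_0\otimes\cK$ as part of the first summand, and apply $\mathcal C_{L-\dim E_0}$ to $E_0^\perp$ alone. Identify $E_0\oplus\C^{L-\dim E_0}$ with $\C^L$, and call the resulting state $\Omega''$.

The vector $\widehat V$ lies in the enlarged first summand. So $(I+Q_v)^{\otimes n}$ and $(I+t\proj{\widehat V})^{\otimes n}$ are blind to $E_0^\perp$ for every $t$. Hence $\Omega''$ has the same values $\Phi_v$ and the same defect distribution as $\Omega$. It also agrees with $\Omega$ on all operators blind to $E$. By item 1, $\mathcal C_L(\Omega)$ is the $\mathbb U_L$-twirl of $\Omega''$, which is the required mixture.
\end{proof}

\begin{lemma}\label{lem-het}
Let $\Omega$ be a state on $\Sym^m(\cH\otimes\C^d)$ supported in $\cF_\kappa(V)$, with $\kappa\leq m/4$. Write its heterodyne outcome as $y=y_0\widehat V+y_\perp$ with $y_\perp\perp\widehat V$, and let $\xi$ be a fixed vector of norm at most $1$. Then:
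\begin{enumerate}
\item[(a)] $\Pr[|y_0|^2<m/4]\leq e^{-m/4}$;
\item[(b)] $\E\exp(|\langle\xi,y_\perp\rangle|^2/2)\leq2^{\kappa+1}$;
\item[(c)] if $\xi\in\cH\otimes v$, then $\E\exp(|\langle\xi,y_\perp\rangle|^2/2)\leq2\Phi_v(\Omega)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $A$ be Hermitian with $I-A$ positive definite. The substitution $y=(I-A)^{-1/2}x$ gives
\[\E e^{\langle y|A|y\rangle}=\det(I-A)^{-1}\tr\!\left(\Omega\,\big((I-A)^{-1}\big)^{\otimes m}\right).\]
With $A=-\proj{\widehat V}$, we get $\E e^{-|y_0|^2}\leq2^{-(m-\kappa)}$. Markov's inequality gives (a).

Let $Q=I-\proj{\widehat V}$. If $Q\xi=0$, then (b) and (c) are trivial. Otherwise let $u=Q\xi/\|Q\xi\|$, so that $|\langle\xi,y_\perp\rangle|\leq|\langle u,y\rangle|$. With $A=\proj u/2$,
\[\E e^{|\langle u,y\rangle|^2/2}=2\tr\!\big(\Omega\,(I+\proj u)^{\otimes m}\big).\]
Now (b) follows from $\proj u\sqsubseteq Q$. In case (c), we have $\proj u\sqsubseteq Q_v$.
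\end{proof}

\section{Auxiliary facts}

\begin{fact}[Schur--Weyl and Howe duality, see~\cite{GW09}]\label{fact-howe}
Let $\cQ_\lambda(\cK)$ be the irreducible polynomial representation of $\mathrm{GL}(\cK)$ with Young diagram $\lambda$, taken to be zero if $\lambda$ has more than $\dim\cK$ rows. Let $\mathcal S_\lambda$ be the corresponding irreducible representation of the symmetric group. Then, equivariantly,
\[\cK^{\otimes n}\cong\bigoplus_{\lambda\vdash n}\cQ_\lambda(\cK)\otimes\mathcal S_\lambda,\qquad\Sym^n(\cK\otimes E)\cong\bigoplus_{\lambda\vdash n}\cQ_\lambda(\cK)\otimes\cQ_\lambda(E).\]
\end{fact}

\begin{fact}\label{fact-net}
Consider two complex normed spaces of dimensions $a$ and $b$. There are subsets of their unit balls, of sizes at most $9^{2a}$ and $9^{2b}$, such that the norm of any bilinear form is at most twice its largest modulus on these subsets.
\end{fact}
\begin{proof}
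Take $1/4$-nets, whose sizes are bounded by comparing volumes. Moving both arguments to the nets changes the value by at most half the norm of the form.
\end{proof}

\begin{fact}\label{fact-bern}
Let $t$ be a trigonometric polynomial of degree at most $D$ with $|t|\leq1$ on $\mathbb R$. If $t$ vanishes to order $j$ at $0$, then $|t(\theta)|\leq(D|\theta|)^j/j!$.
\end{fact}
\begin{proof}
Bernstein's inequality gives $|t^{(j)}|\leq D^j$. Apply Taylor's formula with integral remainder.
\end{proof}

\begin{fact}\label{fact-exp}
If $\|X\|,\|Y\|\leq1/2$, then $\|e^{iX}-e^{iY}\|\geq\|X-Y\|/3$.
\end{fact}
\begin{proof}
We have $\|X^j-Y^j\|\leq j2^{1-j}\|X-Y\|$. So the terms of degree at least $2$ contribute at most $(e^{1/2}-1)\|X-Y\|$, and $2-e^{1/2}>1/3$.
\end{proof}

\end{document}
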